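\documentclass[reqno,12pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,enumerate,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\begin{document}

\title[Random singular integrals without smoothness]{Random singular integrals without smoothness: a sharp square Dini condition for localized tight frames}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the kernels $\sum_I a_I(\omega)\psi_I(x)\overline{\psi_I(y)}$ for tight frames that satisfy only a size estimate $|\psi_I(x)|\le C|I|^{-1/2}\Phi(|x-x_I|/|I|)$, with $\Phi$ nonincreasing and integrable. Several functions may be attached to each dyadic interval $I$. No smoothness, cancellation or self-similarity is assumed. For $1<p<\infty$, $p\ne2$, all such frames give unconditional expansions in $L^p$ if and only if $\int_1^\infty(\int_t^\infty\Phi)^2\,dt/t<\infty$. This condition also gives almost everywhere convergence, $A_p$ weighted estimates and concentration for subgaussian $a_I$. The positive results hold in metric spaces with a doubling and reverse doubling measure, and they cover orthonormal bases whose random singular integral is not of weak type $(1,1)$.
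\end{abstract}
\maketitle

\section{Introduction}

Let $\D$ be the family of dyadic intervals of $\R$, and let $x_I$ be the center of $I\in\D$. An orthonormal basis $\{\psi_I:I\in\D\}$ of $L^2(\R)$ and random variables $a_I$ on a probability space $(\Omega,\mathscr P)$ define a random kernel and a random operator,
\begin{equation*}
K(x,y;\omega)=\sum_{I\in\D}a_I(\omega)\psi_I(x)\overline{\psi_I(y)},\qquad
T_\omega f=\sum_{I\in\D}a_I(\omega)\ip{f}{\psi_I}\psi_I .
\end{equation*}
When the $a_I$ are independent signs, boundedness of $T$ from $L^p$ to $L^p(L^2(\Omega);dx)$ for all $1<p<\infty$ amounts to unconditionality of the basis in all these spaces.

Aimar and G\'omez \cite{AG} prove boundedness and concentration for a class of independent subgaussian $a_I$ in two cases: wavelets with $|\psi|+|\psi'|\le C(1+|x|)^{-1-\varepsilon}$, and the Haar system. They show that $K$ is an $L^2(\Omega)$ valued Calder\'on--Zygmund kernel, for the Euclidean distance in the first case and for the dyadic distance in the second. The two cases have different kinds of regularity. What they share is a size estimate
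\begin{equation}\label{eq:Phi}
|\psi_I(x)|\le C|I|^{-1/2}\,\Phi\Bigl(\frac{|x-x_I|}{|I|}\Bigr),
\end{equation}
where $\Phi:[0,\infty)\to(0,\infty)$ is nonincreasing and integrable. We ask for which $\Phi$ this estimate suffices by itself. We pose the question for tight frames, that is, for systems that satisfy Parseval's identity. Several functions may be attached to one interval, and then $|\psi_I(x)|$ is the $\ell^2$ norm of their values. Frames that satisfy \eqref{eq:Phi} will be called \emph{$\Phi$-localized}.

For dilates and translates of one function, the smoothness in the classical theorem \cite{Me} is known to be unnecessary. After work of Gripenberg \cite{Gr}, Wojtaszczyk \cite{Wo} proved unconditionality of orthonormal wavelet bases under the condition $\int_0^\infty\Phi(t)\log(1+t)\,dt<\infty$. This is the Dini condition
\begin{equation}\label{eq:Dini}
\int_1^\infty\Bigl(\int_t^\infty\Phi\Bigr)\frac{dt}{t}<\infty .
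\end{equation}
See \cite{Po} for biorthogonal wavelets and \cite{Le} for wavelet frames. The same logarithm appears in the almost everywhere convergence theorem of Kelly, Kon and Raphael \cite{KKR}, when no decay is required of the scaling function. For local orthonormal systems built on a filtration, see \cite{GKP}.

Our first result is that the exact answer to the question is the \emph{square} Dini condition
\begin{equation}\label{eq:sqDini}
\int_1^\infty\Bigl(\int_t^\infty\Phi\Bigr)^2\frac{dt}{t}<\infty .
\end{equation}
For $2<p<\infty$, it holds if and only if the operator $T$ with random signs is bounded on $L^p$ for every $\Phi$-localized tight frame. For $1<p<\infty$, $p\neq 2$, it holds if and only if every such frame gives unconditional expansions in $L^p$ (Theorem~\ref{thm:iff}).

Second, \eqref{eq:sqDini} gives much more. For $1<p<\infty$ and $w\in A_p$ we obtain the square function characterization of $L^p(w)$, a maximal inequality for the partial sums by generations, and their almost everywhere convergence (Theorem~\ref{thm:main}). We also obtain concentration of the random operators in the norm of $L^p(w)$ (Theorem~\ref{thm:conc}). These results hold in metric spaces with a doubling and reverse doubling measure.

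Third, the theory goes strictly beyond that of Calder\'on--Zygmund kernels. Consider
\begin{equation*}
\Phi_\gamma(t)=(1+t)^{-1}\log^{-\gamma}(e+t),\qquad\gamma>1 .
\end{equation*}
Then \eqref{eq:Dini} means $\gamma>2$ and \eqref{eq:sqDini} means $\gamma>3/2$. The operator with random signs is of weak type $(1,1)$ for all $\Phi_\gamma$-localized orthonormal bases exactly when $\gamma>2$ (Proposition~\ref{prop:weak} and Theorem~\ref{thm:noweak}). So for $3/2<\gamma\le2$ the $L^p$ bounds cannot come from Calder\'on--Zygmund estimates of $K$, whatever the metric. For $\gamma<3/2$, even an orthonormal basis can have partial sums that are unbounded in every $L^p$, $p\ne2$ (Theorem~\ref{thm:onb}).

Our sharpness results have two limits. The frames that prove necessity of \eqref{eq:sqDini} are redundant, and for orthonormal bases we do not decide the endpoint $\gamma=3/2$. Also, our examples are not generated by dilations and translations, so we claim no optimality within that class.

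Two ideas replace regularity. Parseval's identity says that, off the diagonal, the kernel of the coarse scales is minus the kernel of the fine scales. Estimating the latter absolutely, as in \cite{KKR,Wo}, leads to \eqref{eq:Dini}. We estimate it by the very square function that we want to bound, and get an inequality $N\le C\sqrt{1+N}$ for the unknown constant. For the maximal inequality we reorder the series by an increasing ``clock'' that depends on the point, and then use chaining.

Section~\ref{sec:frames} fixes the setting. Section~\ref{sec:square} bounds the square function, and Section~\ref{sec:max} proves the maximal inequality and the main theorem. Section~\ref{sec:sharp} contains the examples, and Section~\ref{sec:conc} deals with subgaussian coefficients.

\section{Localized tight frames in spaces of homogeneous type}\label{sec:frames}

Let $(X,\rho)$ be a metric space with a Borel regular measure $\mu$ that is finite and positive on open balls. We assume that, for some $C_0\geq1$ and $0<\alpha_1\le\alpha_2$,
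\begin{equation}\label{eq:RD}
C_0^{-1}t^{\alpha_1}\le\frac{\mu(B(x,tr))}{\mu(B(x,r))}\le C_0t^{\alpha_2}
\qquad(x\in X,\ r>0,\ t\ge1).
\end{equation}
We fix nested countable Borel partitions $\D^j$, $j\in\mathbb Z$, of $X$ into \emph{cubes}. Each $I\in\D^j$ has diameter at most $\ell(I)=2^{-j}$ and contains a ball $B(x_I,c_02^{-j})$, with $c_0>0$ fixed. Examples are $\R^d$ with the maximum norm and $\R^+$ with the dyadic distance. Such partitions always exist after $\rho$ is replaced by a multiple of a power of $\rho$; see \cite{HK}.

Each cube carries its generation $j(I)$, and $\D$ is the disjoint union of the $\D^j$. We write $I\preceq Q$ if $I\subset Q$ and $j(I)\ge j(Q)$, and we put $Q^*=B(x_Q,2\ell(Q))$. Let $E_j$ be the conditional expectation for $\D^j$. Let $M$ be the uncentered Hardy--Littlewood maximal operator and $M_qh=(M|h|^q)^{1/q}$.

We use the following standard facts. The operator $M$ is of weak type $(1,1)$, and $|h|\le Mh$ almost everywhere. For $1<p<\infty$ it is bounded on $L^p(\ell^2)$ (the Fefferman--Stein inequality, see \cite{GLY}). If $w$ is a Muckenhoupt $A_p$ weight, then $w'=w^{1-p'}\in A_{p'}$, and $M_q$ is bounded on $L^p(w)$ for some $q>1$ (see \cite{HPR}). Hence the map $(h_j)\mapsto(E_jh_j)$ is bounded on $L^p(w;\ell^\infty)$ and, by duality, on $L^p(w;\ell^1)$. Interpolation gives Stein's inequality
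\begin{equation}\label{eq:Stein}
\|(E_jh_j)\|_{L^p(w;\ell^2)}\lesssim\|(h_j)\|_{L^p(w;\ell^2)} .
\end{equation}

Let $\beta=(\beta_n)_{n\ge0}$ be a nonnegative summable sequence, with tails $\tau_n=\sum_{m\ge n}\beta_m$.

\begin{definition}
A countable family $\{\psi_{I,k}\}$, $I\in\D$, is a \emph{$\beta$-localized tight frame} if $\sum_{I,k}|\ip f{\psi_{I,k}}|^2=\|f\|_2^2$ for all $f\in L^2(\mu)$, and
\begin{equation}\label{eq:size}
|\psi_I(x)|:=\Bigl(\sum_k|\psi_{I,k}(x)|^2\Bigr)^{1/2}
\le\mu(I)^{1/2}\sum_{n\ge0}\beta_n\frac{\one_{B(x_I,2^n\ell(I))}(x)}{\mu(B(x_I,2^n\ell(I)))} .
\end{equation}
\end{definition}

In Sections~\ref{sec:frames}--\ref{sec:max} and~\ref{sec:conc} such a frame is fixed. Implicit constants may depend on $C_0,c_0,\alpha_1,\alpha_2$, on $\beta$, and on the exponents and the weight. They do not otherwise depend on the frame.

\begin{remark}\label{rem:line}
For $\Phi$ as in \eqref{eq:Phi}, put $b_n=2^n(\Phi(2^n)-\Phi(2^{n+1}))$. Then
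\begin{equation}\label{eq:bn}
\sum_{n\ge0}b_n2^{-n}\one_{\{t\le2^n\}}\le\Phi(t)\le\Phi(0)\one_{\{t<1\}}+\sum_{n\ge0}b_n2^{-n}\one_{\{t<2^{n+1}\}},
\end{equation}
and $\frac12\int_{2^n}^\infty\Phi\le\sum_{m\ge n}b_m\le2\int_{2^{n-1}}^\infty\Phi$. So a $\Phi$-localized tight frame is $\beta$-localized with $\beta_0=C$ and $\beta_{n+1}=Cb_n$. Condition \eqref{eq:sqDini} becomes $\tau\in\ell^2$, and \eqref{eq:Dini} becomes $\tau\in\ell^1$. For $\Phi_\gamma$ we have $b_n\simeq(n+1)^{-\gamma}$.
\end{remark}

For coefficients $c=(c_{I,k})$ we write $c_I=(c_{I,k})_k\in\ell^2$ and $c_I\psi_I=\sum_kc_{I,k}\psi_{I,k}$. We call $c$ \emph{finite} if only finitely many $c_I$ are nonzero. Define the functions
\begin{equation*}
c_j=\sum_{I\in\D^j}|c_I|\,\mu(I)^{-1/2}\one_I,\qquad Sc=\Bigl(\sum_jc_j^2\Bigr)^{1/2}.
\end{equation*}
Put $Uf=(\ip f{\psi_{I,k}})$ and $Sf=S(Uf)$, so that $\|Sf\|_2=\|f\|_2$. If the $a_{I,k}$ are independent symmetric signs, the $L^2(\Omega)$ norm of $T_\omega f(x)$ is
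\begin{equation*}
\Sigma f(x)=\Bigl(\sum_{I,k}|\ip f{\psi_{I,k}}|^2|\psi_{I,k}(x)|^2\Bigr)^{1/2}.
\end{equation*}

We shall also need the averages
\begin{equation*}
A_mh(x)=\int\kappa_m(x,y)h(y)\,d\mu(y),\qquad \kappa_m(x,y)=\frac{e^{-2^m\rho(x,y)}}{\mu(B(y,2^{-m}))}.
\end{equation*}
For $h\ge0$, doubling and the triangle inequality give
\begin{equation}\label{eq:A}
A_mh+A_m^*h\lesssim Mh,\qquad A_mh(y)\le e^{2^m\rho(x,y)}A_mh(x).
\end{equation}
Let $\beta'_n=\beta_{n-5}$ for $n\ge5$ and $\beta'_n=0$ otherwise. Let $\tau'_n$ be the tails of $\beta'$.

\begin{lemma}\label{lem:size}
Let $I\in\D^j$.
\begin{enumerate}[(a)]
\item For $x\in X$ and $y\in I$,
\[
\mu(I)^{-1/2}|\psi_I(x)|\lesssim\sum_{m<j}\beta'_{j-m}\,\kappa_m(x,y)\,\one_{\{\rho(x,y)\le2^{-m-4}\}} .
\]
\item We have $\int|h||\psi_I|\,d\mu\lesssim\mu(I)^{1/2}\inf_IMh$ and $\|(Uh)_j\|_1\lesssim\|h\|_1$.
\item Let $I\preceq Q$. Let $m_Q(h)$ be the supremum of the means of $|h|$ over balls with center in $Q$ and radius at least $2\ell(Q)$. Then $m_Q(h)\le\inf_QMh$ and
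\[
\int_{X\setminus Q^*}|h||\psi_I|\,d\mu\le\mu(I)^{1/2}\,\tau_{j-j(Q)}\,m_Q(h).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $x\in B(x_I,2^{n-j})$ and $m=j-n-5$. Then $\rho(x,y)\le2^{-m-4}$, and by doubling $\kappa_m(x,y)\gtrsim1/\mu(B(x_I,2^{n-j}))$. This proves (a). Integrating (a) against $|h(x)|$ gives the first part of (b). Integrating it in $y$ gives $\sum_{I\in\D^j}\mu(I)^{1/2}|\psi_I|\lesssim1$, and hence the second part. The balls in (c) contain $Q$. If $x\notin Q^*$, then $\rho(x,x_I)\ge\ell(Q)$, so only the terms with $n>j-j(Q)$ contribute to \eqref{eq:size}. This proves (c).
\end{proof}

\section{The boundedness of the square function. The case $1<q\le 2$}\label{sec:square}

Calder\'on--Zygmund decompositions for kernels without regularity go back to Duong and McIntosh \cite{DM}, who use an approximate identity with good kernel bounds. We have no such bounds, and we use Parseval's identity directly.

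\begin{theorem}\label{thm:S}
If $\tau\in\ell^2$, then $S$ is bounded on $L^q(\mu)$ for $1<q\le2$. Consequently, for $2\le r<\infty$ and finite $c$,
\begin{equation}\label{eq:synth}
\Bigl\|\sum_Ic_I\psi_I\Bigr\|_r\lesssim\|Sc\|_r .
\end{equation}
\end{theorem}
\begin{proof}
Fix $1<q<2$ and $\Lambda\ge1$. Call $h$ \emph{admissible} for a ball $B$ if it vanishes outside $B$, $|h|\le\Lambda$ and $\|h\|_q^q\le\mu(B)$. Let $N=N(\Lambda)$ be the supremum of $\mu(B)^{-1}\int_BSh\,d\mu$ over all such pairs. Since $\|Sh\|_2=\|h\|_2$, we have $N\le\Lambda<\infty$. No implicit constant below depends on $\Lambda$.

Let $f$ have bounded support and let $\lambda>0$ satisfy $|f|\le\Lambda\lambda$. We claim that
\begin{equation}\label{eq:claim}
\mu\{Sf>\sqrt{1+N}\,\lambda\}\lesssim\lambda^{-q}\|f\|_q^q .
\end{equation}

\emph{Step 1: Whitney cubes.} The open set $O=\{M_qf>\lambda\}$ satisfies $\mu(O)\lesssim\lambda^{-q}\|f\|_q^q$. Since $\mu(X)=\infty$, its complement is nonempty. Let
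\[
\mathcal T=\{I\in\D:\dist(I,O^c)\ge8\ell(I)\},
\]
and let $\mathcal W$ be the set of $\preceq$-maximal cubes of $\mathcal T$. They partition $O$, and $\mathcal T$ consists of their descendants. For $Q\in\mathcal W$, the distance to $O^c$ lies in $[8\ell(Q),18\ell(Q))$ on $Q$ and in $[6\ell(Q),20\ell(Q)]$ on $Q^*$. Every ball in the definition of $m_Q$ therefore meets $O^c$ after dilation by $9$. Hence
\begin{equation}\label{eq:Whit}
m_Q(f)\lesssim\lambda,\qquad\int_{Q^*}|f|^q\,d\mu\lesssim\lambda^q\mu(Q).
\end{equation}

For $R\in\mathcal W$ let $\mathcal N(R)$ be the set of $Q\in\mathcal W$ that meet $R^*$. These cubes have $\ell(Q)\simeq\ell(R)$. By doubling, $\mathcal N(R)$ has bounded cardinality, and each $Q$ lies in boundedly many $\mathcal N(R)$. Write $Q\sim Q'$ if both cubes belong to one $\mathcal N(R)$. This relation is reflexive and symmetric, and each cube is related to boundedly many cubes.

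Put $f_Q=f\one_Q$, and consider the nonnegative bounded form on $L^2$
\[
\mathcal E(u,v)=\sum_{I\notin\mathcal T}\ip{(Uu)_I}{(Uv)_I}
=\ip uv-\sum_{I\in\mathcal T}\ip{(Uu)_I}{(Uv)_I}.
\]

\emph{Step 2: related cubes.} Let $x\in Q\in\mathcal W$ and fix $n\ge0$. If $I\in\D^j\setminus\mathcal T$ and $x\in B(x_I,2^{n-j})$, then $8\ell(Q)\le\dist(x,O^c)\le10\cdot2^{n-j}$. So $2^{n-j}\ge\ell(Q)$. Both inequalities in \eqref{eq:RD} now give
\[
\sum_{I\notin\mathcal T}\frac{\mu(I)\,\one_{B(x_I,2^n\ell(I))}(x)}{\mu(B(x_I,2^n\ell(I)))^2}
\lesssim\sum_{j:\,2^{n-j}\ge\ell(Q)}\frac1{\mu(B(x,2^{n-j}))}\lesssim\frac1{\mu(Q)} .
\]
By \eqref{eq:size} and Minkowski's inequality in $n$, we get $\sum_{I\notin\mathcal T}|\psi_I(x)|^2\lesssim1/\mu(Q)$. Thus $\mathcal E(f_Q,f_Q)\lesssim\|f_Q\|_1^2/\mu(Q)\lesssim\lambda^2\mu(Q)$. The Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:near}
\sum_{Q\sim Q'}|\mathcal E(f_Q,f_{Q'})|\lesssim\lambda^2\mu(O).
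\end{equation}

\emph{Step 3: unrelated cubes.} If $Q\not\sim Q'$, then $\ip{f_Q}{f_{Q'}}=0$, and we use the second expression for $\mathcal E$. Let $I\preceq R\in\mathcal W$. By Lemma~\ref{lem:size}(c) and \eqref{eq:Whit},
\[
e_I:=\sum_{Q\notin\mathcal N(R)}|(Uf_Q)_I|\le\int_{X\setminus R^*}|f||\psi_I|\,d\mu\lesssim\lambda\,\tau_{j(I)-j(R)}\,\mu(I)^{1/2}.
\]
Two unrelated cubes cannot both lie in $\mathcal N(R)$. Therefore
\[
\sum_{Q\not\sim Q'}|(Uf_Q)_I|\,|(Uf_{Q'})_I|\le e_I^2+2e_I\sum_{Q\in\mathcal N(R)}|(Uf_Q)_I| .
\]
Summing over $I\preceq R$ and over $R$, we obtain
\begin{equation}\label{eq:far}
\sum_{Q\not\sim Q'}|\mathcal E(f_Q,f_{Q'})|\lesssim\lambda^2\|\tau\|_{\ell^2}^2\,\mu(O)
+\lambda\sum_{R\in\mathcal W}\sum_{Q\in\mathcal N(R)}\int_R\sum_{j\ge j(R)}\tau_{j-j(R)}(Uf_Q)_j\,d\mu .
\end{equation}
The last integral is at most $\|\tau\|_{\ell^2}\int_RSf_Q\,d\mu$. The cubes $R$ and $Q$ lie in a ball of measure $\simeq\mu(R)$. By \eqref{eq:Whit}, $f_Q/(C\lambda)$ is admissible for this ball, for a suitable constant $C\ge1$. Hence $\int_RSf_Q\,d\mu\lesssim N\lambda\mu(R)$, and \eqref{eq:far} is $\lesssim(1+N)\lambda^2\mu(O)$.

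\emph{Step 4: conclusion.} We have $f\one_O=\sum_Qf_Q$ in $L^2$, and $\|f\one_{O^c}\|_2^2\le\lambda^{2-q}\|f\|_q^q$. Steps 2 and 3 give
\begin{equation}\label{eq:energy}
\int_{O^c}(Sf)^2\,d\mu\le\mathcal E(f,f)\lesssim(1+N)\lambda^{2-q}\|f\|_q^q .
\end{equation}
Now \eqref{eq:claim} follows from Chebyshev's inequality and the bound on $\mu(O)$.

If $f$ is admissible for $B$, then \eqref{eq:claim} applies to every $\lambda\ge1$. So
\[
\int_BSf\,d\mu\lesssim\sqrt{1+N}\,\mu(B)\Bigl(1+\int_1^\infty\lambda^{-q}\,d\lambda\Bigr).
\]
Thus $N\lesssim\sqrt{1+N}$. Since $N$ is finite, it is bounded independently of $\Lambda$.

As $\Lambda$ is arbitrary, \eqref{eq:claim} is now a weak type $(q,q)$ inequality for bounded functions with bounded support. It extends to $L^q$ by Fatou's lemma, because $|\psi_I|\in L^1\cap L^\infty$. Marcinkiewicz interpolation proves the first assertion. The second follows from $|\ip{\sum c_I\psi_I}{h}|\le\int Sc\,Sh\,d\mu$.
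\end{proof}

Under the Dini condition the same computation reaches the endpoint.

\begin{proposition}\label{prop:weak}
If $\tau\in\ell^1$, then $\Sigma$ is of weak type $(1,1)$.
\end{proposition}
\begin{proof}
We may take $f$ bounded with bounded support. Repeat Steps 1--3 with $q=1$. By Lemma~\ref{lem:size}(b), the integral in \eqref{eq:far} is $\lesssim\|\tau\|_{\ell^1}\|f_Q\|_1\lesssim\lambda\mu(R)$. Hence $\mathcal E(f,f)\lesssim\lambda\|f\|_1$. Since $\|\psi_{I,k}\|_2\le1$, this bounds the squared $L^2$ norm of the part of $\Sigma f$ with $I\notin\mathcal T$. For the other part, Lemma~\ref{lem:size}(c) with $h=1$ gives
\[
\int_{O^c}\sum_{I\in\mathcal T}|(Uf)_I||\psi_I|\,d\mu\le\sum_{R\in\mathcal W}\sum_{j\ge j(R)}\tau_{j-j(R)}\int_R(Uf)_j\,d\mu .
\]
Apply Lemma~\ref{lem:size}(b) to $f\one_{R^*}$ and Lemma~\ref{lem:size}(c) to the rest of $f$. The last integral is then $\lesssim\lambda\mu(R)$, so the whole sum is $\lesssim\lambda\mu(O)\lesssim\|f\|_1$. Chebyshev's inequality finishes the proof.
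\end{proof}

\section{The unconditional and almost everywhere convergence of the series}\label{sec:max}

In this section $\tau\in\ell^2$. For coefficients $c$ put
\[
F_l=\sum_{j(I)<l}c_I\psi_I,\qquad F^*=\sup_{l\in\mathbb Z}|F_l| .
\]
We begin with a local estimate. Its chaining step is the classical argument of Menshov and Paley, in the spirit of \cite{CK}. The clock is produced by the iteration method of Rubio de Francia \cite{RdF}.

\begin{proposition}\label{prop:local}
Let $2<r<\infty$ and $Q\in\D$. Let $c$ be finite and supported on $\{I\preceq Q\}$, with $Sc\le1$. Then $\|F^*\|_{L^r(Q^*)}\lesssim\mu(Q)^{1/r}$.
\end{proposition}
\begin{proof}
\emph{Step 1: the clock.} For $i\le j$ put $\sigma_{ij}=c_i^2+\dots+c_j^2$. We read $c_j\sigma_{ij}^{-1/4}$ as $0$ where $c_j=0$. For sequences $u=(u_i)_{i\in\mathbb Z}$ of nonnegative functions define $[u]=\|\sum_iu_i\|_{2r}$ and
\[
(\mathcal Lu)_i=\sum_{m\le i}A_m\Bigl(u_i\sum_{j\ge i}\beta'_{j-m}\,c_j\,\sigma_{ij}^{-1/4}\Bigr),\qquad
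(\mathcal Hu)_j=\sum_{i\le j}2^{(i-j)/2}u_i .
\]
Clearly $[\mathcal Hu]\le4[u]$. Since $\sum_{j\ge i}c_j^2\sigma_{ij}^{-1/2}\le2Sc\le2$, the Cauchy--Schwarz inequality and \eqref{eq:A} give, for $h\ge0$,
\[
\int h\sum_i(\mathcal Lu)_i\,d\mu\lesssim\int Mh\sum_iu_i\sum_{j\ge i}\tau'_{j-i}\,c_j\,\sigma_{ij}^{-1/4}\,d\mu\lesssim\int Mh\sum_iu_i\,d\mu .
\]
By duality, $[\mathcal Lu]\le L[u]$ with a constant $L\geq1$ that does not depend on $c$ or $Q$.

Choose a constant $C$ such that $u^0_j:=CA_j(c_j^2)\ge c_j^2$. This is possible because $A_j\one_I\gtrsim1$ on $I\in\D^j$. The same duality gives $[u^0]\lesssim\|(Sc)^2\|_{2r}\le\mu(Q)^{1/(2r)}$. Set
\[
g=\sum_{k\ge0}(8L)^{-k}(\mathcal H\mathcal L)^k\mathcal Hu^0,\qquad s_m=\sum_{i<m}g_i,\qquad s=\sum_ig_i .
\]
Then $g=\mathcal H(u^0+(8L)^{-1}\mathcal Lg)$, and therefore
\begin{equation}\label{eq:g}
g_j\ge c_j^2,\qquad(\mathcal Lg)_j\le8Lg_j,\qquad g_j\le\sqrt2\,g_{j+1},\qquad\int s^{2r}\,d\mu\lesssim\mu(Q).
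\end{equation}

Each $g_j$ is a sum of functions $A_mh$ with $m\le j$ and $h\ge0$. By \eqref{eq:A}, $g_j(y)\le e^{2^j\rho(x,y)}g_j(x)$. In particular each $s_m$ is finite everywhere, and $g_j>0$ everywhere if $c_j\not\equiv0$. Moreover, if $\rho(x,y)\le2^{-m-4}$, then
\begin{equation}\label{eq:cone}
s_m(y)-s_m(x)\le\sum_{k\ge1}\bigl(e^{2^{-k-4}}-1\bigr)2^{k/2}g_m(x)\le\tfrac12g_m(x).
\end{equation}

\emph{Step 2: partial sums in clock time.} From now on $j$ runs only over the generations with $c_j\not\equiv0$. For $t\ge0$ put
\[
\theta_j(y,t)=\frac{|[s_j(y),s_{j+1}(y)]\cap[0,t]|}{g_j(y)}\in[0,1].
\]
For $I\in\D^j$ let $\theta_I(t)$ be the mean of $\theta_j(\cdot,t)$ over $I$. Let $G_t=\sum_I\theta_I(t)c_I\psi_I$. This is continuous in $t$, and $G_0=0$.

For $t<t'$ write $\Delta_j=\theta_j(\cdot,t')-\theta_j(\cdot,t)$. The coefficient functions of $G_{t'}-G_t$ are $E_j(c_j\Delta_j)$, and
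\[
\sum_j(c_j\Delta_j)^2\le\one_Q\sum_jg_j\Delta_j\le\one_Q\,|[t,t']\cap[0,s]| .
\]
By \eqref{eq:synth} and \eqref{eq:Stein},
\begin{equation}\label{eq:incr}
\|G_{t'}-G_t\|_r^r\lesssim\int_Q|[t,t']\cap[0,s(y)]|^{r/2}\,d\mu(y).
\end{equation}
The binary expansion of $t$ gives
\[
\sup_t|G_t|\le\sum_{k\ge0}|G_{k+1}-G_k|+\sum_{n\ge1}\Bigl(\sum_{k\ge0}|G_{(k+1)2^{-n}}-G_{k2^{-n}}|^r\Bigr)^{1/r}.
\]
Using \eqref{eq:incr}, the last inequality in \eqref{eq:g}, and $r>2$, we conclude that
\begin{equation}\label{eq:supG}
\bigl\|\sup_t|G_t|\bigr\|_r\lesssim\sum_{k\ge0}\mu(Q\cap\{s>k\})^{1/r}+\sum_{n\ge1}\Bigl(2^{-n(r/2-1)}\int_Qs\,d\mu\Bigr)^{1/r}\lesssim\mu(Q)^{1/r}.
\end{equation}

\emph{Step 3: comparison of the two kinds of partial sums.} Fix $x$ and $l$, and take $t=s_l(x)$. By Lemma~\ref{lem:size}(a),
\[
|F_l(x)-G_t(x)|\lesssim\sum_{m<j}\beta'_{j-m}\int_{\rho(x,y)\le2^{-m-4}}\kappa_m(x,y)\,c_j(y)\,\bigl|\one_{\{j<l\}}-\theta_j(y,t)\bigr|\,d\mu(y).
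\]
We split the pairs $(m,j)$ into three groups.

If $l\le m<j$, apply \eqref{eq:cone} with $x$ and $y$ interchanged. It gives $t\le s_m(x)\le s_{m+1}(y)\le s_j(y)$. So $\theta_j(y,t)=0$, and these terms vanish.

The terms with $m<l\le j$ contribute at most a constant times
\[
\sum_{j\ge l}\tau'_{j-l}Mc_j(x)\lesssim\Bigl(\sum_j(Mc_j(x))^2\Bigr)^{1/2}.
\]

Finally let $m<j<l$. Put $d_i=s_l(x)-s_i(x)$. These numbers decrease in $i$, and $d_j\ge g_j(x)>0$. If the integrand is not zero at $y$, then $s_{j+1}(y)>t$. By \eqref{eq:cone},
\[
Y:=\sum_{i=m}^jg_i(y)>s_l(x)-s_m(y)\ge d_m-\tfrac12g_m(x)\ge\tfrac12d_m .
\]
For $m\le i\le j$ we have $d_i\le d_m$ and $\sigma_{ij}(y)\le Y$. Hence
\[
1\le\Bigl(\frac{2Y}{d_m}\Bigr)^{3/4}\le2\sum_{i=m}^jd_i^{-3/4}\,g_i(y)\,\sigma_{ij}(y)^{-1/4}.
\]
Insert this bound in the integral and sum over $m$ and $j$. By \eqref{eq:g}, the third group contributes at most a constant times
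\[
\sum_{i<l,\ d_i>0}d_i^{-3/4}(\mathcal Lg)_i(x)\lesssim\sum_{i<l,\ d_i>0}d_i^{-3/4}(d_i-d_{i+1})\le4s(x)^{1/4}.
\]

We have shown that
\[
F^*\lesssim\sup_t|G_t|+\Bigl(\sum_j(Mc_j)^2\Bigr)^{1/2}+s^{1/4}.
\]
The three terms have $L^r(Q^*)$ norm $\lesssim\mu(Q)^{1/r}$. This follows, in turn, from \eqref{eq:supG}, from the Fefferman--Stein inequality, and from \eqref{eq:g} with H\"older's inequality.
\end{proof}

A dyadic form of the atomic decomposition of tent spaces \cite{CMS} makes this estimate global.

\begin{proposition}\label{prop:dual}
Let $q>1$. For finite $c$ and $h\ge0$,
\[
\int F^*h\,d\mu\lesssim\int Sc\;M_qh\,d\mu .
\]
\end{proposition}
\begin{proof}
We may assume $q<2$. Let $\sigma(I)$ be the value of $(\sum_{i\le j(I)}c_i^2)^{1/2}$ on $I$. For $k\in\mathbb Z$ let $\mathcal Q_k$ be the set of $\preceq$-maximal cubes with $\sigma>2^k$. They partition $\{Sc>2^k\}$. For $Q\in\mathcal Q_k$ let $c^{k,Q}$ be the restriction of $c$ to the cubes $I\preceq Q$ with $\sigma(I)\le2^{k+1}$. Then $c=\sum_{k,Q}c^{k,Q}$ and $Sc^{k,Q}\le2^{k+1}$.

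Let $F^*_{k,Q}$ be the maximal function of $c^{k,Q}$. Proposition~\ref{prop:local} with $r=q'$ gives
\[
\int_{Q^*}F^*_{k,Q}\,h\,d\mu\lesssim2^k\mu(Q)^{1/q'}\|h\|_{L^q(Q^*)}\lesssim2^k\int_QM_qh\,d\mu .
\]
Lemma~\ref{lem:size}(c) and the Cauchy--Schwarz inequality give
\[
\int_{X\setminus Q^*}F^*_{k,Q}\,h\,d\mu\le\inf_QMh\int_Q\sum_{j\ge j(Q)}\tau_{j-j(Q)}\,c^{k,Q}_j\,d\mu\lesssim2^k\int_QMh\,d\mu .
\]
Sum over $k$ and $Q$, and use $\sum_k2^k\one_{\{Sc>2^k\}}\le2Sc$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $X$ be as in Section~\ref{sec:frames}, and let $\{\psi_{I,k}\}$ be a $\beta$-localized tight frame with $\sum_n\tau_n^2<\infty$. Let $1<p<\infty$ and $w\in A_p$.
\begin{enumerate}[(a)]
\item If $Sc\in L^p(w)$, then $\sum c_{I,k}\psi_{I,k}$ converges unconditionally in $L^p(w)$. Its partial sums $F_l$ converge to the sum almost everywhere as $l\to\infty$, and
\[
\bigl\|\sup_l|F_l|\bigr\|_{L^p(w)}\lesssim\|Sc\|_{L^p(w)} .
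\]
\item For every $f\in L^p(w)$ we have $\|Sf\|_{L^p(w)}\simeq\|f\|_{L^p(w)}$, and $f=\sum\ip f{\psi_{I,k}}\psi_{I,k}$ in both senses of (a).
\item The operators $f\mapsto\sum\varepsilon_{I,k}\ip f{\psi_{I,k}}\psi_{I,k}$ with $|\varepsilon_{I,k}|\le1$ are uniformly bounded on $L^p(w)$, and $\Sigma$ is bounded on $L^p(w)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Choose $q>1$ such that $M_q$ is bounded on $L^{p'}(w')$. Proposition~\ref{prop:dual} gives the maximal inequality for finite $c$. If $Sc\in L^p(w)$, dominated convergence shows that the series is unconditionally Cauchy. The maximal inequality passes to the limit for any finite set of indices $l$, and hence for all of them. Applied to the part of $c$ with $j(I)\ge l_0$, it shows that $\sup_{l\ge l_0}|F_l-F_{l_0}|\to0$ in $L^p(w)$ as $l_0\to\infty$. This gives convergence almost everywhere.

(b) The coefficients of $f$ exist by Lemma~\ref{lem:size}(b). Let $h_j\ge0$ and let $\mathcal F\subset\D$ be finite. For $I\in\mathcal F\cap\D^j$ with $(Uf)_I\ne0$, let $c_I$ be the nonnegative multiple of $(Uf)_I$ with norm $\mu(I)^{-1/2}\int_Ih_j\,d\mu$. Let all other $c_I$ be zero. Then $c_j\le E_jh_j$. By (a) and \eqref{eq:Stein}, both in $L^{p'}(w')$,
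\[
\sum_j\sum_{I\in\mathcal F\cap\D^j}\int_I(Uf)_jh_j\,d\mu=\Bigl\langle f,\sum_Ic_I\psi_I\Bigr\rangle\lesssim\|f\|_{L^p(w)}\|(h_j)\|_{L^{p'}(w';\ell^2)} .
\]
So $\|Sf\|_{L^p(w)}\lesssim\|f\|_{L^p(w)}$. By (a), the map $f\mapsto\sum\ip f{\psi_{I,k}}\psi_{I,k}$ is bounded on $L^p(w)$. It is the identity on the dense subspace $L^2(\mu)\cap L^p(w)$, and hence everywhere. The reverse inequality now follows from (a).

(c) The first assertion follows from (a) and (b). The second follows from the first by Khintchine's inequality.
\end{proof}

\section{The sharpness of the hypotheses. Perturbations of the Haar system}\label{sec:sharp}

We return to the line. Let $\Phi$ and $b_n$ be as in Remark~\ref{rem:line}, and let $h_I$ be the $L^2$ normalized Haar functions. The letter $J$ denotes a dyadic subinterval of $[0,1)$ of length $2^{-j}$. The Rademacher functions are $r_j=\sum_{|J|=2^{-j}}|J|^{1/2}h_J$.

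All our examples come from one construction. A \emph{slow path} of length $N$ with constant $C$ is a sequence of tight frames $\{\varphi^i\}\cup\{\eta^i_{J,k}\}$ of $L^2[0,1)$, $0\le i\le N$, in which $k$ takes at most two values and
\begin{equation}\label{eq:slow}
\|\varphi^i\|_\infty\le C,\qquad|\eta^0_{J,k}|\le|h_J|,\qquad\|\eta^i_{J,k}-\eta^{i-1}_{J,k}\|_\infty\le C\,b_{i+j}|J|^{1/2}\quad(i\ge1).
\end{equation}

Identify $L^2[0,2^N)$ with $\ell^2\{0,\dots,2^N-1\}\otimes L^2[0,1)$, and let $\mathbf e_m$ be the unit vectors of the first factor. On that factor let $\mathsf E_i$ be the average over dyadic blocks of $2^i$ integers. Put $\mathsf E_{N+1}=0$ and $\mathsf D_i=\mathsf E_i-\mathsf E_{i+1}$. The \emph{block} of the path consists of $\phi=2^{-N/2}\,1\otimes\varphi^N$ and the functions
\[
\psi_{m+J,k}=\sum_{i=0}^N\mathsf D_i\mathbf e_m\otimes\eta^i_{J,k},\qquad
\psi_I=h_I\otimes\varphi^i\quad(I\subset[0,2^N),\ |I|=2^{i+1}\geq 2).
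\]

\begin{lemma}\label{lem:glue}
Given countably many slow paths with the same constant, there is a $\Phi$-localized tight frame of $L^2(\R)$ that contains, for each path, the functions $\psi$ of its block, rescaled from $[0,2^N)$ to some interval $[n,n+1)$. If all the paths consist of orthonormal bases, this frame is an orthonormal basis.
\end{lemma}
\begin{proof}
For $f\in L^2[0,2^N)$ and $\eta\in L^2[0,1)$, let $f_\eta$ be the sequence $m\mapsto\ip{f(m+\cdot)}{\eta}$. The $\mathsf D_i$ are mutually orthogonal projections whose sum is the identity. So
\[
\sum_m|\ip f{\psi_{m+J,k}}|^2=\sum_i\|\mathsf D_if_{\eta^i_{J,k}}\|^2 .
\]
The remaining functions of the block contribute $\sum_i\|\mathsf D_if_{\varphi^i}\|^2$. By Parseval's identity for each $i$, the total is $\sum_i\|(\mathsf D_i\otimes\mathrm{Id})f\|_2^2=\|f\|_2^2$. Hence the block is a tight frame. If the path consists of orthonormal bases, all functions of the block have norm one, and so they form an orthonormal basis.

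Summation by parts gives
\[
\psi_{m+J,k}=\mathbf e_m\otimes\eta^0_{J,k}+\sum_{i=1}^N\mathsf E_i\mathbf e_m\otimes(\eta^i_{J,k}-\eta^{i-1}_{J,k}).
\]
Put $n=i+j$. The $i$-th term is supported in the dyadic interval of length $2^n|J|$ that contains $m+J$, and it is bounded by $C|J|^{-1/2}b_n2^{-n}$. So \eqref{eq:Phi} follows from \eqref{eq:bn}. For the functions $h_I\otimes\varphi^i$ it is obvious.

Place one rescaled block on each $[n,n+1)$, $n\in\mathbb Z$, using every path. Let $\phi_n$ be its rescaled function $\phi$. Replace the family $\{\phi_n\}$ by the functions $\psi_I=h_I\sum_n\phi_n$, $|I|\ge2$, which satisfy \eqref{eq:Phi}. Since $\{h_I:|I|\ge2\}$ is an orthonormal basis of $\ell^2(\mathbb Z)$, this preserves both Parseval's identity and orthonormality.
\end{proof}

The inequalities that we shall disprove are invariant under rescaling. So we may compute on $[0,2^N)$.

\begin{theorem}\label{thm:iff}
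Let $\Phi:[0,\infty)\to(0,\infty)$ be nonincreasing and integrable, and let $2<p<\infty$. The following are equivalent.
\begin{enumerate}[(i)]
\item $\Phi$ satisfies the square Dini condition \eqref{eq:sqDini}.
\item For every $\Phi$-localized tight frame, the operator $T$ with independent symmetric signs is bounded from $L^p(\R)$ to $L^p(L^2(\Omega);dx)$.
\item For every $\Phi$-localized tight frame, the expansion of each $f\in L^p(\R)$ converges unconditionally in $L^p(\R)$.
\item Statement (iii) holds with $p'$ in place of $p$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:main} and Remark~\ref{rem:line}, (i) implies the other statements. Suppose that (iii) or (iv) holds. By the uniform boundedness principle, the finite sums $\sum\pm\ip{\cdot}{\psi_{I,k}}\psi_{I,k}$ are uniformly bounded on $L^p$ or on $L^{p'}$. They are self-adjoint, so they are uniformly bounded on both. Khintchine's inequality gives (ii).

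Suppose now that (i) fails. Then the numbers $t_j=\sum_{n>j}b_n$ tend to zero and $\sum_jt_j^2=\infty$. For every large $n$ we can therefore choose $n'\ge n$ with
\[
\frac12\le2^{-n}\sum_{j=n}^{n'}t_j^2\le1 .
\]
Put $t_{i,j}=b_{j+1}+\dots+b_{j+i}$, with $t_{0,j}=0$. Let $v^i_J$ be the constant $t_{i,j}|J|^{1/2}$ if $J\subset[0,2^{-n})$ and $n\le j\le n'$. Let $v^i_J=0$ otherwise. Then $\sum_J(v_J^i)^2\le1$. On $[0,1)$ define
\[
\eta^i_{J,\pm}=\frac{h_J\pm v^i_J}{\sqrt2},\qquad\varphi^i=\Bigl(1-\sum_J(v^i_J)^2\Bigr)^{1/2}.
\]
For each $i$ this is a tight frame, by the parallelogram law. It satisfies \eqref{eq:slow} with $C=1$. Choose $N$ so large that $\sum_{j=n}^{n'}t_{N,j}^2\ge2^n/4$.

Take $f=\one_{[0,2^N)}$. Then $\ip f{\psi_{m+J,\pm}}=\pm v^N_J/\sqrt2$. Also $\psi_{m+J,+}+\psi_{m+J,-}=\sqrt2\,h_{m+J}$, so that $|\psi_{m+J,+}|^2+|\psi_{m+J,-}|^2\ge|h_{m+J}|^2$. Hence
\[
(\Sigma f)^2\ge\frac12\sum_{j=n}^{n'}t_{N,j}^2\ge\frac{2^n}8\qquad\text{on }\bigcup_{m<2^N}[m,m+2^{-n}).
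\]
Thus $\|\Sigma f\|_p\ge8^{-1/2}\,2^{n(1/2-1/p)}\|f\|_p$. Applying Lemma~\ref{lem:glue} to these paths, for all large $n$, we see that (ii) fails.
\end{proof}

The next example separates the $L^p$ theory from the weak type theory.

\begin{theorem}\label{thm:noweak}
There is a $\Phi_2$-localized orthonormal basis of $L^2(\R)$ for which $\Sigma$ is not of weak type $(1,1)$.
\end{theorem}
\begin{proof}
Here $b_n\simeq(n+1)^{-2}$. Fix an integer $R\ge1$ and let $N=4^{R+1}$. For $K\in\{4,4^2,\dots,4^R\}$ put $u_K=K^{-1/2}\sum_{K\le j<2K}r_j$. For $K\le i\le3K$ let $V_i$ be the rotation of the plane spanned by $1$ and $u_K$ through the angle
\[
\vartheta_i=\tfrac12K^{-3/2}\bigl(K-|i-2K|\bigr),
\]
extended by the identity on the orthogonal complement. For all other $i$ let $V_i$ be the identity. Put $\varphi^i=V_i1$ and $\eta^i_J=V_ih_J$.

For $K\le i\le3K$ we have $\varphi^i=\cos\vartheta_i+u_K\sin\vartheta_i$ and $|u_K\sin\vartheta_i|\le\frac12$. So $\frac14\le\varphi^i\le2$. For these $i$, $\eta^i_J=h_J$ unless $K\le j<2K$, in which case
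\[
\eta^i_J=h_J+K^{-1/2}|J|^{1/2}\bigl((\cos\vartheta_i-1)u_K-\sin\vartheta_i\bigr).
\]
The increments in $i$ are thus at most $K^{-2}|J|^{1/2}\lesssim b_{i+j}|J|^{1/2}$. So we have a slow path whose constant does not depend on $R$.

For $0\le m<2^N$, let $\varepsilon_K(m)$ be the sign of $h_I(m)$, where $I$ is the dyadic interval of length $2^{2K+1}$ that contains $m$. Let $f(m+\cdot)$ be the uniform probability density on the subset of $[0,1)$ where $r_j=\varepsilon_K(m)$ for all $K$ and all $K\le j<2K$. Then $\|f\|_1=2^N$. For $I\subset[0,2^N)$ with $|I|=2^{2K+1}$,
\[
\ip f{\psi_I}=\sum_{m\in I}h_I(m)\bigl(\cos\vartheta_{2K}+\varepsilon_K(m)\sqrt K\sin\vartheta_{2K}\bigr)=|I|^{1/2}\sqrt K\sin\vartheta_{2K}\ge\tfrac14|I|^{1/2}.
\]
Since $|\psi_I|\ge\frac14|h_I|$, we get $\Sigma f\ge\sqrt R/16$ on all of $[0,2^N)$. Now apply Lemma~\ref{lem:glue} to these paths, for all $R$.
\end{proof}

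Below the exponent $3/2$, a localized orthonormal basis can imitate the partial sums of an arbitrary finite orthonormal system. Write $P_lf=\sum_{j(I)<l}\ip f{\psi_I}\psi_I$.

\begin{theorem}\label{thm:onb}
Let $1<\gamma<3/2$. There is a $\Phi_\gamma$-localized orthonormal basis of $L^2(\R)$ such that $\sup_l\|P_l\|_{L^p\to L^p}=\infty$ for every $p\in(1,\infty)\setminus\{2\}$, and such that $f\mapsto\sup_l|P_lf|$ is unbounded on $L^2$.
\end{theorem}
\begin{proof}
Let $\zeta_1,\dots,\zeta_n$ be real, odd, bounded Lipschitz functions that are orthonormal for the standard Gaussian measure. For a large integer $K$ put
\[
Z_k=K^{-1/2}\sum_{kK\le j<(k+1)K}r_j\quad(0\le k\le n),\qquad u_k=\frac{\sin Z_k}{\|\sin Z_k\|_2}\quad(1\le k\le n).
\]
Let $v_1,\dots,v_n$ be obtained from $\zeta_1(Z_0),\dots,\zeta_n(Z_0)$ by the Gram--Schmidt process. By the central limit theorem their Gram matrix tends to the identity, so $\|v_k-\zeta_k(Z_0)\|_\infty\to0$ as $K\to\infty$.

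The $2n$ functions $u_k,v_k$ have mean zero and are orthonormal. They are bounded by a constant $C_\zeta$ independent of $K$, and they change by at most $C_\zeta K^{-1/2}$ when one $r_j$ changes sign. Their coefficients against $h_J$ are therefore at most $C_\zeta K^{-1/2}|J|^{1/2}$. These coefficients vanish for $j\ge(n+1)K$.

Take $N=K$. Let $V_i$ rotate each plane spanned by $u_k,v_k$ through the angle $\pi i/(2K)$ and fix the orthogonal complement, so that $V_Ku_k=v_k$. Put $\varphi^i=1$ and $\eta^i_J=V_ih_J$. The increments are at most $C'_\zeta K^{-3/2}|J|^{1/2}$, and they vanish unless $i+j\le(n+2)K$. Since $\gamma<3/2$, for all large $K$ this is a slow path with constant $1$.

Let $f=1\otimes\sum_k\lambda_kv_k$. It has mean zero on each unit interval, so its only nonzero coefficients are
\[
\ip f{\psi_{m+J}}=\Bigl\langle\sum_k\lambda_kv_k,V_Kh_J\Bigr\rangle=\Bigl\langle\sum_k\lambda_ku_k,h_J\Bigr\rangle .
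\]
Also $\sum_m\psi_{m+J}=1\otimes V_Kh_J$. It follows that
\[
P_{(k+1)K}f=1\otimes(\lambda_1v_1+\dots+\lambda_kv_k),\qquad1\le k\le n .
\]
As $K\to\infty$, these functions stay uniformly bounded. Their joint distribution for normalized Lebesgue measure tends to that of the partial sums of $\sum\lambda_k\zeta_k$.

It remains to choose countably many systems $(\zeta_k)$ and to apply Lemma~\ref{lem:glue}. First take $\zeta_{1,2}=(\xi\pm\xi')/\sqrt2$ and $\lambda_1=\lambda_2=1$. Here $\xi$ and $\xi'$ are odd, bounded, Lipschitz unit vectors with disjoint supports, $\xi$ is fixed, and the measure of the support of $\xi'$ tends to zero. Then $\|\zeta_1\|_p/\|\zeta_1+\zeta_2\|_p\to\infty$ for every $p>2$. The case $p<2$ follows by self-adjointness.

Next, Menshov's example (see \cite{KS}) provides finite real orthonormal systems on $[0,1]$ and unit vectors $\lambda$ whose maximal partial sums have arbitrarily large $L^2$ norm. Transfer them to $(0,\infty)$ with the normalized Gaussian measure, and extend them as odd functions. Approximation in $L^2$, followed by the Gram--Schmidt process, makes them bounded and Lipschitz. These systems give the second assertion.
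\end{proof}

\section{Concentration}\label{sec:conc}

We return to the space $X$ of Section~\ref{sec:frames}. As in \cite{AG,BLM}, a real random variable $a$ is subgaussian with variance factor $\nu$ if $\log\mathscr Ee^{t(a-\mathscr Ea)}\le\nu t^2/2$ for all $t\in\R$. Consider
\[
T_\omega f=\sum_{I,k}a_{I,k}(\omega)\ip f{\psi_{I,k}}\psi_{I,k},\qquad
\overline Tf=\sum_{I,k}(\mathscr Ea_{I,k})\ip f{\psi_{I,k}}\psi_{I,k}.
\]
Let $T_{\omega,l}$ and $\overline T_l$ be the corresponding sums over $j(I)<l$.

\begin{theorem}\label{thm:conc}
Let $\{\psi_{I,k}\}$ be a $\beta$-localized tight frame with $\tau\in\ell^2$. Let the $a_{I,k}$ be subgaussian with a common variance factor $\nu>0$, and let $|\mathscr Ea_{I,k}|\le A$. Let $1<p<\infty$, $w\in A_p$ and $f\in L^p(w)$.
\begin{enumerate}[(A)]
\item Almost surely, the series $T_\omega f$ converges unconditionally in $L^p(w)$, and $T_{\omega,l}f\to T_\omega f$ almost everywhere.
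\item There is $c_*>0$, independent of $f$ and of the $a_{I,k}$, such that for all $t>0$
\[
\mathscr P\Bigl\{\bigl\|\sup_l|T_{\omega,l}f-\overline T_lf|\bigr\|_{L^p(w)}>t\|f\|_{L^p(w)}\Bigr\}\le2e^{-c_*t^2/\nu}.
\]
\item If the $a_{I,k}$ are also independent, then
\[
\bigl\|\,\|T_\omega f\|_{L^2(\Omega)}\bigr\|_{L^p(w)}\lesssim(A+\sqrt\nu)\|f\|_{L^p(w)}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Let $c^\omega_{I,k}=(a_{I,k}(\omega)-\mathscr Ea_{I,k})\ip f{\psi_{I,k}}$ and $Y(\omega)=\|Sc^\omega\|_{L^p(w)}$. By \cite[Theorem~2.1]{BLM}, $\|a_{I,k}-\mathscr Ea_{I,k}\|_{L^u(\Omega)}\lesssim\sqrt{\nu u}$ for $u\ge1$. For $u\ge\max(p,2)$, two applications of Minkowski's inequality and Theorem~\ref{thm:main}(b) give
\[
\|Y\|_{L^u(\Omega)}\lesssim\sqrt{\nu u}\,\|Sf\|_{L^p(w)}\lesssim\sqrt{\nu u}\,\|f\|_{L^p(w)},
\]
with constants independent of $u$. In particular $Y<\infty$ almost surely, and (A) follows from Theorem~\ref{thm:main}(a).

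For (B), normalize $\|f\|_{L^p(w)}=1$. The moment bounds and the exponential series give $\mathscr Ee^{c'Y^2/\nu}\le2$ for a small constant $c'>0$. By Theorem~\ref{thm:main}(a), the norm in (B) is $\lesssim Y$. So (B) follows from Markov's inequality.

Under independence, $\|T_\omega f(x)-\overline Tf(x)\|_{L^2(\Omega)}\le\sqrt\nu\,\Sigma f(x)$ for almost every $x$. Thus (C) follows from Theorem~\ref{thm:main}(c).
\end{proof}

\end{document}
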